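# Exact Statistical Performance of Non-Convex Tensor Decomposition

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the asymptotic performance of the least-squares Tucker decomposition, including the constants. First, we compute the best low-multilinear-rank approximation of a Gaussian tensor. For cubic tensors and every rank, its norm matches that of the best *rank-one* approximation of a Gaussian tensor of one higher order, whose dimensions are the sizes of the factors and of the core. For fixed unequal ranks, the same law holds exactly when the ranks satisfy an arithmetic condition. Second, we obtain the exact error when the rank is over-specified, which extends Fukumizu's theorem from matrices to tensors. For cubic three-way tensors, a superfluous parameter costs about 2.746 times as much as a necessary one. Third, for signals with flat mode-wise spectra, we locate the discontinuous phase transition of the estimator and show that no estimator has an earlier one. The upper bounds come from the gradient of the overlapped Schatten 1-norm.

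## 1 Introduction

The Tucker decomposition [23] is a standard way to extract low-dimensional structure from a multi-way array. One chooses a rank for each mode and fits by least squares. Three statistical questions arise at once. How much noise does the model fit? What is lost if the rank is too large? How weak a signal can be found?

For matrices, the singular value decomposition gives the answers. In particular, Fukumizu [10] showed that the error of an over-specified low-rank model is the number of necessary parameters plus a sum of top Wishart eigenvalues. Tomioka et al. [22] cited this work as an example of an analysis that is hard to extend to tensors. They turned to a convex estimator based on the overlapped Schatten 1-norm. For a $K$-way tensor of side $n$ and rank $(r,\dots,r)$ in unit noise, they bounded its squared error by $O(rn^{K-1})$.

The error of the non-convex estimator is now known up to unspecified constants [25]. Sharp results exist for truncated higher-order SVD, at much larger signal strengths [13]. For least squares itself, the sharp results we know of concern rank one, where the problem is the ground state of a spherical spin glass. The symmetric case was solved in [1, 20], and with a signal in [11]. For non-symmetric tensors, Dartois and McKenna [9] proved an upper bound, Subag [21] computed the limit assuming convergence of free energies, and Bates and Sohn [5] settled equal dimensions. At higher rank, each core tensor defines a different non-convex spin glass with matrix-valued overlaps, and one must optimize over all cores.

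In this paper, we answer the three questions at higher rank. For cubic tensors, we compute the fitted noise for every $1\le r\le n$ (Theorem 1 and Corollary 1). If a strong signal of rank $(s,\dots,s)$ is fitted at rank $(s+r,\dots,s+r)$, with $s,r$ fixed, we show that

$$\|\hat{\mathcal W}-\mathcal W^*\|_F^2=Kn\,(s+\kappa_K r)+o_p(n),\qquad \kappa_3\approx2.746,\quad\kappa_4\approx3.219$$

(Theorem 2). It follows that $\kappa_K$ is the critical penalty per parameter for consistent rank selection, and that AIC selects the largest rank on offer (Corollary 2). Finally, we give the whole error curve for signals with flat spectra (Theorem 3). All statements concern the global least-squares solution.

## 2 Notation

In this section, we define the quantity to be computed, a Hölder-type inequality, and the functions that describe the limits.

Fix $K\ge3$. The mode-$k$ unfolding of $\mathcal X\in\mathbb R^{n_1\times\dots\times n_K}$ is $X_{(k)}$, and $A\times_k\mathcal X$ has unfolding $AX_{(k)}$. We write $(\otimes_kU_k)\mathcal X$ for multiplication in every mode. The spectral and Schatten 1-norms are $\|\cdot\|$ and $\|\cdot\|_{S_1}$. Throughout, $\mathcal G$ has independent standard Gaussian entries.

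For $\boldsymbol r=(r_1,\dots,r_K)$, put $R=\prod_kr_k$ and

$$\|\mathcal Y\|_{[\boldsymbol r]}=\max\{\langle\mathcal Y,\mathcal X\rangle:\ \|\mathcal X\|_F=1,\ \operatorname{rank}X_{(k)}\le r_k\}=\max_{U_k^\top U_k=I_{r_k}}\|(\otimes_kU_k^\top)\mathcal Y\|_F .$$

This is the Frobenius norm of any least-squares fit $\hat{\mathcal W}$ to $\mathcal Y$ of rank at most $\boldsymbol r$. Replacing each $U_k$ by a point of an $\epsilon$-net in spectral norm gives the standard bound

$$(1-K\epsilon)\,\mathbb E\|\mathcal G\|_{[\boldsymbol r]}\le\sqrt R+\Big(2\log(3/\epsilon)\sum\nolimits_kn_kr_k\Big)^{1/2}.\tag{1}$$

A core $\mathcal C\in\mathbb R^{r_1\times\dots\times r_K}$ is *balanced* if $C_{(k)}C_{(k)}^\top=I/r_k$ for all $k$. We call $\boldsymbol r$ balanced if such a core exists. Diagonal cores show that $(r,\dots,r)$ is balanced. By [6], a complex balanced core exists if and only if

$$R+\sum_{\emptyset\ne S\subseteq\{1,\dots,K\}}(-1)^{|S|}\gcd(r_k:k\in S)^2\ge0 .$$

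The real criterion is the same. Indeed, by the Kempf–Ness theorem, a complex balanced core yields a nonconstant homogeneous $\prod_k SL(r_k)$-invariant. Take a real tensor on which it is nonzero, and minimize the norm over the closure of its real orbit. The minimizer is a multiple of a balanced core. For example, $(2,3,4)$ and $(7,8,9)$ are balanced, and $(2,3,5)$ is not.

The next inequality is a form of the contractivity of monotone metrics [17].

**Lemma 1.** *Let $k\ne l$. Let $\rho_k$ be the compression of $T_{(k)}T_{(k)}^\top$ to a subspace on which it is invertible, with its powers extended by zero, and define $\rho_l$ likewise. Then*

$$\big|\langle\mathcal T,(\rho_k^{-1/4}A\rho_k^{-1/4})\times_k(\rho_l^{-1/4}B\rho_l^{-1/4})\times_l\mathcal T\rangle\big|\le\|A\|_F\|B\|_F .$$

*Proof.* Replace the two matrices by $\rho_k^{-\zeta/2}A\rho_k^{-(1-\zeta)/2}$ and $\rho_l^{-(1-\zeta)/2}B\rho_l^{-\zeta/2}$. When $\operatorname{Re}\zeta\in\{0,1\}$, move one of them to the other side of the inner product. The bound follows from Cauchy–Schwarz and $\|(A'\rho_k^{-1/2})\times_k\mathcal T\|_F\le\|A'\|_F$. The three-lines theorem gives it at $\zeta=1/2$. $\square$

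Put $d_k=n_kr_k$ for $k\ge1$. We consider two regimes.

* **(A) Small core.** The $d_k$ are of the same order, $r_k=o(n_k)$, and $R=o(d_1)$. Sums and products run over $k=1,\dots,K$.
* **(B) Large core.** Here $n_k=n$, $r_k=r$, and $r^{K-1}\asymp n$. The core counts as an additional factor of size $d_0=R$, and sums and products over factors run over $k=0,\dots,K$.

In both regimes $D=\sum_kd_k\to\infty$. In proofs we pass to subsequences along which bounded ratios such as $d_k/D$ converge.

For $m>0$, let $q_k\in(0,1)$ solve $d_kq_k^2=m^2(1-q_k)$. Put $\chi_k=m(1-q_k)/q_k=\sqrt{d_k(1-q_k)}$, and define

$$L(m)=m+\sum_k\chi_k,\qquad J(m)=\frac{m^2}2+\sum_k\frac{d_k}2\big(q_k+\log(1-q_k)\big),\qquad\lambda(m)=\frac m{\prod_k\sqrt{q_k}} .\tag{2}$$

We also use $w(q)=-(1-q)(q+\log(1-q))/q^2$ and $z(q)=(1-q)/(2-q)$.

**Lemma 2.** *The function $J$ has a unique zero $m_*>0$ and is negative before it. For $m\ge m_*$ we have $\sum_kz(q_k)<\sum_kw(q_k)\le1$. On this range $L,J,\lambda$ are strictly increasing, and*

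$$\frac{dJ}{d(\lambda^2)}=\frac12\prod_kq_k,\qquad\frac{dL}{d\lambda}=\frac m\lambda .$$

*Proof.* We have $J=\frac{m^2}2(1-\sum_kw(q_k))$ and

$$w(q)=\frac12-\sum_{j\ge1}\frac{q^j}{(j+1)(j+2)},\qquad\frac{w(q)}{z(q)}=1+\sum_{j\ge1}\frac{jq^j}{(j+1)(j+2)} .\tag{3}$$

As $m$ increases, each $w(q_k)$ decreases from $1/2$ to $0$, and there are at least three terms. This gives $m_*$ and the inequalities. Since $d\log q_k/d\log m=2z(q_k)$, differentiation gives $L'=J'/m=m\lambda'/\lambda=1-\sum_kz(q_k)$. $\square$

We write $\Lambda=\Lambda((d_k)_k)=L(m_*)$ and $\lambda_*=\lambda(m_*)$.

## 3 Theory

We first compute the fit to pure noise. We then treat over-specified ranks in Section 3.2 and weak signals in Section 3.3.

### 3.1 Main result

The first ingredient is an upper bound that holds over all cores. For later use, we allow some fixed directions in each mode. Given orthogonal projections $P_k$ of rank $s_k$, let

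$$\mathbb A=\{\mathcal X:\operatorname{rank}((I-P_k)X_{(k)})\le r_k\text{ for }k=1,\dots,K\}.$$

Let $\|\mathcal G\|_{\mathbb A}$ be the norm of a projection of $\mathcal G$ onto this closed cone. It equals $\|\mathcal G\|_{[\boldsymbol r]}$ when $\boldsymbol s=0$.

**Lemma 3.** *In regime (A) or (B), suppose that $\boldsymbol s=0$, or that $\boldsymbol s$ and $\boldsymbol r$ are fixed. For $m_*\le m=O(\sqrt D)$,*

$$\mathbb P\big(\|\mathcal G\|_{\mathbb A}\ge L(m)\big)\le e^{-J(m)+o(D)} .$$

*If $\boldsymbol r$ is fixed and not balanced, then $\mathbb P(\|\mathcal G\|_{[\boldsymbol r]}\ge(1-c)\Lambda)\to0$ for some $c>0$.*

The proof, in Appendix A, counts local optima as in [1, 9]. The new step is to rescale the Hessian by the inverse square roots of the mode-wise Gram matrices of the core. All dependence on the core then collapses into its distance from the gradient of a weighted overlapped Schatten 1-norm; see (10).

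The second ingredient is a model with a planted signal. Let $U_k\in\mathbb R^{n_k\times r_k}$ have independent $N(0,1/n_k)$ entries, conditioned on $\|U_k\|\le2$. In regime (A), let $\mathcal C$ be any deterministic balanced core. In regime (B), let $\mathcal C$ have independent $N(0,1/R)$ entries, conditioned on $\max_k\|C_{(k)}\|\le2/\sqrt r$. These conditions hold with probability $1-o(1)$. Put

$$\mathcal Y=\lambda\,(\otimes_{k=1}^KU_k)\mathcal C+\mathcal G,\tag{4}$$

and let $F(\lambda^2)$ be the Kullback–Leibler divergence of the law of $\mathcal Y$ from that of $\mathcal G$.

**Lemma 4.** *If $\lambda\le\lambda_*$, then $F(\lambda^2)=o(D)$. If $\lambda=\lambda(m)$ with $1<\lim m/m_*<\infty$, then*

$$F(\lambda^2)=J(m)+o(D),\qquad\mathbb E\|\mathcal Y\|_{[\boldsymbol r]}\ge L(m)-o(\sqrt D).$$

The proof is in Appendix B. For bounded ranks, variational formulas for $F$ are known [16, 4, 8, 19]. We give a direct argument that also covers growing ranks. The second assertion comes from testing $\mathcal Y$ against the tensor built from the posterior means of the factors. The idea of studying an unplanted model through a planted one is familiar from statistical physics [24].

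**Theorem 1.** *Assume regime (A) with balanced $\boldsymbol r$, or regime (B). Then $\|\mathcal G\|_{[\boldsymbol r]}/\Lambda\to1$ in probability. Moreover, for $m_*\le m=O(\sqrt D)$,*

$$\log\mathbb P\big(\|\mathcal G\|_{[\boldsymbol r]}\ge L(m)\big)=-J(m)+o(D).\tag{5}$$

*For fixed $\boldsymbol r$, the convergence to $1$ holds only if $\boldsymbol r$ is balanced.*

*Proof.* In (4), $\|\mathcal Y\|_{[\boldsymbol r]}$ is an $O(1)$-Lipschitz function of $\mathcal G$, the $\sqrt{n_k}U_k$, and, in regime (B), $\sqrt R\,\mathcal C$. These form a standard Gaussian vector conditioned on a convex set, so Gaussian concentration applies [14]. The fluctuations are therefore $O(1)$.

By the data-processing inequality, every set $S$ with $\mathbb P(\mathcal Y\in S)\to1$ satisfies

$$\log\mathbb P(\mathcal G\in S)\ge-F(\lambda^2)-o(D).\tag{6}$$

Apply this with $\lambda=\lambda((1+\epsilon)m)$ and $S=\{\|\cdot\|_{[\boldsymbol r]}\ge L(m)\}$, and let $\epsilon\to0$. Lemma 4 gives the lower bound in (5), and Lemma 3 gives the upper bound.

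The variable $\|\mathcal G\|_{[\boldsymbol r]}$ deviates from its mean by $\epsilon\sqrt D$ with probability at most $2e^{-\epsilon^2D/2}$. Since $J(m_*)=0$ and $J>0$ beyond $m_*$, (5) forces this mean to be $\Lambda+o(\sqrt D)$. The last assertion is part of Lemma 3. $\square$

Taking $\boldsymbol r=(1,\dots,1)$ identifies $\Lambda$ with the asymptotic spectral norm of a Gaussian tensor of dimensions $(d_k)_k$. Thus the Tucker model fits as much noise as a rank-one model with one mode for each block of parameters.

**Corollary 1.** *Let $n_k=n\to\infty$. For every sequence $1\le r\le n$,*

$$\|\mathcal G\|_{[(r,\dots,r)]}\big/\Lambda(r^K,nr,\dots,nr)\to1\quad\text{in probability.}$$

*Proof.* We may assume that $r^{K-1}/n$ converges in $[0,\infty]$. A finite positive limit is regime (B). Limit $0$ is regime (A), since the terms with $k=0$ in (2) are then negligible. If the limit is $\infty$, then $m_*\asymp\sqrt{nr}$ and $\Lambda\sim\sqrt R$. In that case (1) gives the upper bound, and any fixed choice of the $U_k$ gives the lower bound. $\square$

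### 3.2 Over-Specified Rank

We now observe $\mathcal Y=\mathcal W^*+\mathcal G$, where $\mathcal W^*$ has rank $\boldsymbol s$, and let $\hat{\mathcal W}$ be a least-squares fit of rank at most $\boldsymbol s+\boldsymbol r$. Let $\sigma_{\min}$ be the smallest nonzero singular value of the unfoldings of $\mathcal W^*$. The core and the condition number of $\mathcal W^*$ are arbitrary.

**Theorem 2.** *Let $n_k\asymp n\to\infty$ and $\sigma_{\min}/\sqrt n\to\infty$. Let $\boldsymbol s,\boldsymbol r$ be fixed, with $\boldsymbol r$ balanced. Then the error $\|\hat{\mathcal W}-\mathcal W^*\|_F^2$ and the gain in fit $\|\mathcal Y-\mathcal W^*\|_F^2-\|\mathcal Y-\hat{\mathcal W}\|_F^2$ both equal*

$$\sum\nolimits_kn_ks_k+\Lambda(n_1r_1,\dots,n_Kr_K)^2+o_p(n).$$

*The same holds for $\boldsymbol r=0$, with $\Lambda=0$.*

*Proof.* Write the compact SVD $W^*_{(k)}=U_k\Sigma_kV_k^\top$, and define $\mathbb A$ with $P_k=U_kU_k^\top$. Let $\mathbb L$ be the sum of the mutually orthogonal spaces $\{A\times_k\mathcal W^*:A=(I-P_k)AP_k\}$. Its dimension is $\sum_k(n_k-s_k)s_k$. The gain in fit at $\mathcal W^*+\Delta$ is $g(\Delta)=2\langle\mathcal G,\Delta\rangle-\|\Delta\|_F^2$.

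We first maximize $g$ over the cone $\mathbb L+\mathbb A$. The projection $\Pi_{\mathbb L}$ preserves every tensor product of subspaces that contain the ranges of the $P_k$. Hence $I-\Pi_{\mathbb L}$ maps $\mathbb A$ into itself, and

$$g_*:=\max_{\mathbb L+\mathbb A}g=\|\Pi_{\mathbb L}\mathcal G\|_F^2+\max_{\mathbb A\cap\mathbb L^\perp}g .$$

The last term lies between $\|(\otimes_k(I-P_k))\mathcal G\|_{[\boldsymbol r]}^2$ and $\|\mathcal G\|_{\mathbb A}^2$. By Theorem 1 and Lemma 3, $g_*$ has the claimed value. If $\boldsymbol r=0$, then $\mathbb A$ is a space of bounded dimension and the last term is $O_p(1)$.

Next we compare the cone with the model. By (1), $|\langle\mathcal G,\Delta\rangle|\le O_p(\sqrt n)\|\Delta\|_F$ uniformly over tensors of bounded rank. Since $g\ge0$ at $\Delta=\hat{\mathcal W}-\mathcal W^*$, this gives $\|\Delta\|_F=O_p(\sqrt n)$. Put

$$A_k=(I-P_k)\Delta_{(k)}V_k(\Sigma_k+U_k^\top\Delta_{(k)}V_k)^{-1}U_k^\top .$$

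With high probability, $\|A_k\|\le2\|\Delta\|_F/\sigma_{\min}$ and $\|A_k\times_k\mathcal W^*\|_F\le2\|\Delta\|_F$. The column space of $\hat W_{(k)}$ contains that of $(I+A_k)U_k$, and $A_k^2=0$. Therefore $\mathbb A$ contains

$$(\otimes_k(I-A_k))\hat{\mathcal W}-\mathcal W^*=\Delta-\sum\nolimits_kA_k\times_k\mathcal W^*+O(\|\Delta\|_F^2/\sigma_{\min}).$$

So $\Delta$ is within $o_p(\sqrt n)$ of some $\Delta'\in\mathbb L+\mathbb A$.

Conversely, write a maximizer on the cone as $\sum_kA'_k\times_k\mathcal W^*+\mathcal X$ with $\mathcal X\in\mathbb A\cap\mathbb L^\perp$. It is within $o_p(\sqrt n)$ of the feasible perturbation $(\otimes_k(I+A'_k))(\mathcal W^*+\mathcal X)-\mathcal W^*$.

All these tensors have bounded rank, so both approximations change $g$ by $o_p(n)$. Hence $g(\Delta)$ and $g(\Delta')$ equal $g_*+o_p(n)$. On a cone, $g(\Delta')\le g_*-(\|\Delta'\|_F-\sqrt{g_*})^2$. Thus $\|\Delta\|_F^2=g_*+o_p(n)$ as well. $\square$

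When $d_1=\dots=d_K=d$, formula (2) gives $\Lambda^2=\kappa_KKd$, where

$$\kappa_K=\frac{(q+K(1-q))^2}{K(1-q)},\qquad w(q)=\frac1K .\tag{7}$$

By the arithmetic–geometric mean inequality, $\kappa_K\ge4(K-1)/K>2$.

**Corollary 2.** *In Theorem 2, let $n_k=n$ and $\boldsymbol s=(s,\dots,s)$. Fix $j_{\max}>s$ and $\gamma>0$. Select a rank $(j,\dots,j)$, $j\le j_{\max}$, by minimizing the residual sum of squares plus $\gamma$ times the number of parameters. With probability tending to one, the choice is $s$ if $\gamma>\kappa_K$ and $j_{\max}$ if $\gamma<\kappa_K$. In particular, AIC ($\gamma=2$) selects $j_{\max}$.*

*Proof.* The number of parameters is $Knj+O(1)$, so Theorem 2 decides among $j\ge s$. For $j<s$ we have $\|\Delta\|_F\ge\sigma_{\min}$, so $g(\Delta)/n\to-\infty$. $\square$

### 3.3 Weak Signals

Finally, we consider signals of the same size as the fitted noise. Let $\mathcal W^*=\lambda(\otimes_kO_k)\mathcal C$, where $\mathcal C$ is balanced and each $O_k$ has orthonormal columns. Let $\hat{\mathcal W}$ be a least-squares fit of rank at most $\boldsymbol r$ to $\mathcal W^*+\mathcal G$.

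**Theorem 3.** *Assume regime (A), and let $\lambda/\lambda_*$ converge in $(0,\infty)$.*

1. *If the limit exceeds $1$, write $\lambda=\lambda(m)$ with $m>m_*$. The cosine between $\hat{\mathcal W}$ and $\mathcal W^*$ is $m/\lambda+o_p(1)$, and*
$$\|\hat{\mathcal W}-\mathcal W^*\|_F^2=L(m)^2-2mL(m)+\lambda^2+o_p(D).$$
2. *If the limit is below $1$, the cosine is $o_p(1)$ and the squared error is $\Lambda^2+\lambda^2+o_p(D)$. If the $O_k$ are independent and uniformly distributed, the expected cosine of every estimator tends to zero, even when $\mathcal C$ and $\lambda$ are known.*

*Proof.* By rotation invariance, we may take $O_k$ to be the polar factor of $U_k$ in (4). Then $\mathcal W^\circ=(\otimes_kO_k)\mathcal C$ and $\mathcal W=(\otimes_kU_k)\mathcal C$ satisfy $\mathbb E\|\mathcal W-\mathcal W^\circ\|_F^2\to0$. So $\|\hat{\mathcal W}\|_F=\|\mathcal Y\|_{[\boldsymbol r]}+o_p(\sqrt D)$, with $\mathcal Y$ as in (4).

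In case 1, Lemma 4 bounds this below by $L(m)-o_p(\sqrt D)$. If it concentrated above $L((1+\epsilon)m)$, then (6) would contradict (5). In case 2, (6) and concentration show that it equals $\Lambda+o_p(\sqrt D)$.

The function $\lambda\mapsto\|\lambda\mathcal W^\circ+\mathcal G\|_{[\boldsymbol r]}$ is convex, and the cosine is a subgradient of it. Subgradients converge wherever the limit is differentiable. Lemma 2 now gives the cosines, and expanding the square gives the errors.

For the last claim, observe $\mathcal W$ and $\mathcal W^\circ$ in independent noise at squared strengths $u\lambda^2$ and $(1-u)\lambda^2$. By the derivative formula (11) below, the divergence has derivative $o(D)$ in $u$. Hence the divergence for $\mathcal W^\circ$ is also $o(D)$ up to $\lambda_*$. By convexity, its derivative in $\lambda^2$ tends to zero below $\lambda_*$. This derivative is half the expected squared norm of the posterior mean of $\mathcal W^\circ$, and that norm bounds the conditional expected cosine of any estimator. $\square$

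## 4 Numerical Values

We evaluate (2) and (7) for $n\times n\times n$ tensors. At $m_*$ we have $q\approx0.645$ and $\kappa_3\approx2.746$.

For $r\ll\sqrt n$, a model of rank $(r,r,r)$ has about $3nr$ parameters and fits noise of squared norm about $8.24\,nr$. At $r=\sqrt n$, it has about $4nr$ parameters and fits $4\kappa_4nr\approx12.9\,nr$. For $r\gg\sqrt n$, the fitted squared norm is asymptotic to the number of parameters.

The threshold in Theorem 3 is $\lambda_*\approx2.09\sqrt{nr}$. There the cosine jumps from $0$ to about $0.52$, and the squared error drops from about $12.6\,nr$ to about $6.4\,nr$. The error tends to $3nr$ as $\lambda/\lambda_*\to\infty$, in agreement with Theorem 2.

## 5 Conclusion

We have computed the fitted noise, the cost of over-specification, and the phase transition of least-squares Tucker decomposition. All three are governed by the functions in (2). The coincidence of the least-squares and information-theoretic thresholds, found in [11] for symmetric rank-one tensors, persists for every balanced core.

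Several questions remain. For fixed ranks that are not balanced, we have shown that the fitted noise is strictly smaller than $\Lambda$, but have not found its value. Regime (B) is treated only for cubic tensors, and weak signals only for balanced cores. It would also be useful to know the corresponding constants for alternating least squares, which may stop at a local optimum.

## Appendix A: Proof of Lemma 3

For $0<\delta\le1$, let $\ell_\delta$ equal $\log$ on $[\delta,\infty)$ and its tangent line at $\delta$ elsewhere. This function is concave and $\delta^{-1}$-Lipschitz. It satisfies $\ell_\delta(x)\le x-1$, and $\ell_\delta\ge\log$ on $(0,\infty)$.

For a centered symmetric Gaussian matrix $X=\sum_ig_iA_i$, put $\eta(M)=\mathbb E\,XMX$ and $v^2=\sup_{\|M\|_F=1}\mathbb E\langle X,M\rangle^2$.

**Lemma 5.** *Let $B$ be deterministic and symmetric, of size at most $D$, with $\|B\|_F^2=O(D)$. Suppose that $v\to0$ and $\|\eta^j(I)\|_F\le\theta^j\sqrt D$ for all $j$, where $\theta<1$ is fixed. For every $\epsilon>0$ there is $\delta=\delta(\epsilon,\theta)$ such that*

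$$\mathbb E\operatorname{tr}\ell_\delta(B-X)\le\operatorname{tr}(B-I)-\tfrac12\mathbb E\|X\|_F^2+\epsilon D+o(D).$$

*Proof.* Fix $\theta<\theta'<1$ and let $Z=\sum_{j\ge0}\theta'^{-j}\eta^j(I)$. Then $Z\succeq I$, $\eta(Z)\preceq\theta'Z$, and $\|Z\|_F^2=O(D)$. Let $\Pi$ be the spectral projection of $Z$ onto $[1,\beta]$, so that $\operatorname{rank}(I-\Pi)=O(D/\beta^2)$.

By concavity, deleting the blocks between $\Pi$ and $I-\Pi$ increases $\operatorname{tr}\ell_\delta$. On the range of $I-\Pi$, use $\ell_\delta(x)\le x-1$. Compressing to $\Pi$ reduces $\mathbb E\|X\|_F^2$ by at most $2\langle\eta(I),I-\Pi\rangle=O(D/\beta)$. Choose $\beta$ to make this at most $\epsilon D$. For the compressed matrix, comparison with $\Pi Z\Pi$ gives $\|\eta^j(I)\|\le\beta\theta'^j$. We may therefore assume this bound.

Let $X_{\rm free}=\sum_iA_i\otimes\mathsf s_i$, where the $\mathsf s_i$ are free semicircular variables with trace $\varphi$. By [2, Theorem 2.8], the expected normalized Stieltjes transforms of $B-X$ and $B-X_{\rm free}$ at $\zeta$ differ by at most $v^2\|\eta(I)\|/(\operatorname{Im}\zeta)^5$. The spectral counting measures, divided by $D$, have bounded mass and second moment. Hence replacing $X$ by $X_{\rm free}$ changes the trace of the Lipschitz function $\ell_\delta$ by $o(D)$.

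As in [15], write $X_{\rm free}=\mathsf a+\mathsf a^*$ on Fock space, where $\mathsf a^*$ kills the vacuum and $\mathsf a^{*j}\mathsf a^j=\eta^j(I)$. For $0\le u\le1$,

$$M_u:=I+u^2\eta(I)-uX_{\rm free}=(I-u\mathsf a)^*(I-u\mathsf a)\succeq\delta I,\qquad\delta=(1-\sqrt{\theta'})^2/\beta,$$

by the Neumann series for $(I-u\mathsf a)^{-1}$. The same series shows that $({\rm id}\otimes\varphi)(M_u^{-1})=I$. Substituting $X_{\rm free}=(I+u^2\eta(I)-M_u)/u$, we get

$$\tfrac d{du}(\operatorname{tr}\otimes\varphi)\log M_u=(\operatorname{tr}\otimes\varphi)\big[M_u^{-1}(2u\eta(I)-X_{\rm free})\big]=u\operatorname{tr}\eta(I).$$

The tangent inequality for the concave trace function at $M_1$ now gives

$$(\operatorname{tr}\otimes\varphi)\ell_\delta(B-X_{\rm free})\le\tfrac12\operatorname{tr}\eta(I)+\operatorname{tr}(B-I-\eta(I)).$$

Finally, $\operatorname{tr}\eta(I)=\mathbb E\|X\|_F^2$. $\square$

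We turn to Lemma 3.

**Step 1: an integral over local optima.** By (1) and concentration, we may restrict to $\|\mathcal G\|_{\mathbb A}\le C\sqrt D$ for a large constant $C$.

In regime (B), we may also assume that every mode-wise singular value $\sigma$ of the optimal core satisfies $\sigma^2\ge cn$. Indeed, these are the top $r$ singular values of the $n\times r^{K-1}$ matrix $G_{(k)}(\otimes_{l\ne k}U_l)$. A chi-square bound and a net of size $e^{O(nr\log n)}$ show that its squared Frobenius norm is at least $c'n^2$ for all $U_l$, except with probability $e^{-c'n^2}$. The top $r$ singular values account for only $O(D)=o(n^2)$ of this, so the square of the $r$th is at least $cn$.

Split $\mathbb A$ into $e^{o(D)}$ manifolds according to the exact ranks $r'_k\le r_k$ of $(I-P_k)X_{(k)}$. In regime (B), only $r'_k=r$ remains. A point of such a manifold consists of an $r'_k$-dimensional subspace of $\ker P_k$ for each $k$, and a core $\mathcal T$ with $p_0=\prod_{k\ge1}(s_k+r'_k)$ entries.

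Let $\rho_k\succ0$ be the compression of $T_{(k)}T_{(k)}^\top$ to the $r'_k$ moving directions. For $k\ge1$ put

$$\nu_k=n_k-s_k-r'_k,\qquad p_k=\nu_kr'_k,\qquad\mathcal E_k=\rho_k^{-1/2}\times_k\mathcal T/\sqrt{r'_k},$$

omitting modes with $r'_k=0$. Also put $\tau=\|\mathcal T\|_F$ and $\mathcal E_0=\mathcal T/\tau$. Each $\mathcal E_k$ has unit norm.

Use graph coordinates $\Delta_k\in\mathbb R^{\nu_k\times r'_k}$ for the subspaces and an increment $\Delta_0$ for the core. Add a standard Gaussian normal vector to the point. The Hessian $H$ of half the squared distance to the resulting tensor has quadratic form

$$\|\Delta_0\|_F^2+\sum_{k\ge1}\operatorname{tr}(\Delta_k\rho_k\Delta_k^\top)-2\sum_{1\le k<l}\langle\mathcal G^{kl},\Delta_k\times_k\Delta_l\times_l\mathcal T\rangle-2\sum_{k\ge1}\langle G^k\Pi_k,(\Delta_k\times_k\Delta_0)_{(k)}\rangle .$$

Here $\mathcal G^{kl}$ and $G^k$ are independent standard Gaussian arrays, and $\Pi_k$ projects off the span of the $r'_k$ moving rows of $T_{(k)}$. The first two terms are the metric of the manifold.

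A nearest point has $H\succeq0$. Write $\det_+H=\det H\cdot1_{H\succeq0}$. Apply the area formula to the map that adds a normal vector to its base point. The $k$th Grassmannian has volume

$$\pi^{p_k/2}\prod_{i\le r'_k}\frac{\Gamma(i/2)}{\Gamma((\nu_k+i)/2)}\le(2\pi e/\nu_k)^{p_k/2}.$$

The probability contributed by this manifold is therefore at most

$$\int(2\pi)^{-p_0/2}e^{-\tau^2/2}\prod_{k\ge1}\Big[(e/\nu_k)^{p_k/2}(\det\rho_k)^{-\nu_k/2}\Big]\,\mathbb E\det\nolimits_+H\;d\mathcal T,\tag{8}$$

where the integral is over the remaining cores with $L(m)\le\tau\le C\sqrt D$.

In regime (A), delete the core block of $H$. That block is the identity, so by Fischer's inequality this can only increase $\det_+H$. The measure $(2\pi)^{-p_0/2}d\mathcal T$ has total mass at most $e^{o(D)}$ on our domain. In regime (B), we keep the core block, and the radial density of this measure is $(e\tau^2/R)^{R/2}e^{o(D)}$.

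**Step 2: rescaling.** Put $c_k=\sqrt{1-q_k}$ and $a_k=c_k\sqrt{p_k}\le\chi_k$. Let $S$ be block diagonal with blocks $I_{\nu_k}\otimes S_k$ and, in regime (B), $S_0I_R$, where

$$S_k=c_k\nu_k^{-1/2}\rho_k^{-1/2},\qquad S_0=c_0\tau/\sqrt R .$$

Write $S^{1/2}HS^{1/2}=B-X$, with $B$ deterministic and $X$ centered. Then $\|B\|_F^2=O(D)$ and $\operatorname{tr}B=\sum_ka_k\langle\mathcal T,\mathcal E_k\rangle$. We claim that, uniformly in $\mathcal T$,

$$\log\mathbb E\det\nolimits_+(B-X)\le\sum_k\big(a_k\langle\mathcal T,\mathcal E_k\rangle-p_k\big)-\sum_{k<l}a_ka_l\langle\mathcal E_k,\mathcal E_l\rangle+o(D).\tag{9}$$

For $1\le k<l$, the block $X_{kl}$ is obtained by contracting $\mathcal G^{kl}$ with $\mathcal T^{kl}=S_k^{1/2}\times_kS_l^{1/2}\times_l\mathcal T$. Thus

$$\mathbb E\|X_{kl}\|_F^2=\nu_k\nu_l\|\mathcal T^{kl}\|_F^2=a_ka_l\langle\mathcal E_k,\mathcal E_l\rangle .$$

Its contribution to $v^2$ is $O(\|\mathcal T^{kl}\|_F^2)=O(\sqrt{r_kr_l/(\nu_k\nu_l)})=o(1)$. In regime (B), $X_{k0}=(G^k\Pi_k)\otimes N_k$ with $N_k=(S_0S_k)^{1/2}$. By Step 1, $\|N_k\|_F^2=O(r/n)$, so again $v\to0$. Gaussian concentration gives

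$$\log\mathbb E\det\nolimits_+(B-X)\le\mathbb E\operatorname{tr}\ell_\delta(B-X)+Dv^2/(2\delta^2).$$

It remains to bound the expectation by Lemma 5.

The map $\eta$ preserves block-diagonal matrices. Let $M_k,M_l$ be symmetric and supported on blocks $k\ne l$, where $k,l\ge1$. Let $\bar M_k$ be the partial trace over $\mathbb R^{\nu_k}$, so that $\|\bar M_k\|_F\le\sqrt{\nu_k}\|M_k\|_F$. Lemma 1 gives

$$|\langle M_k,\eta(M_l)\rangle|=|\langle\mathcal T^{kl},\bar M_k\times_k\bar M_l\times_l\mathcal T^{kl}\rangle|\le c_kc_l\|M_k\|_F\|M_l\|_F .$$

The matrix with zero diagonal and off-diagonal entries $c_kc_l$ has norm below $1$ exactly when $\sum_kc_k^2/(1+c_k^2)=\sum_kz(q_k)<1$. This holds by Lemma 2. Lemma 5, with $\epsilon\to0$, proves (9) in regime (A).

**Step 3: the core block in regime (B).** Removing $\Pi_k$ changes $X$ by $O(r)$ in expected Frobenius norm, and hence changes $\mathbb E\operatorname{tr}\ell_\delta$ by $o(D)$.

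Next replace $G^k\otimes N_k$ by $G^k\otimes N_kb_k$, where $b_k$ is a contraction. This can only increase $\mathbb E\operatorname{tr}\ell_\delta$. To see this, note that the expectation is concave in $b_k$. It is unchanged when $b_k$ is orthogonal, because rotating mode $k$ of the core preserves $B$ and the laws of the other blocks. Every contraction is an average of orthogonal matrices.

Let $x_1,\dots,x_r$ be the eigenvalues of $(r\rho_k)^{1/2}/\tau$. Their mean square is $1$ and their mean is $\langle\mathcal E_0,\mathcal E_k\rangle$. The eigenvalues of $N_k^2$ are $c_0c_k\sqrt{r/(\nu_kR)}/x_i$. Choose $b_k$ to replace $1/x_i$ by $\omega(x_i)=\min(1/x_i,5/4)$. Since $\omega(x)\ge1+x-x^2$ for $x>0$, the new block satisfies

$$\mathbb E\|X_{k0}\|_F^2=\frac{a_0a_k}r\sum_i\omega(x_i)\ge a_0a_k\langle\mathcal E_0,\mathcal E_k\rangle .$$

Taking partial traces as before gives $|\langle M_k,\eta(M_0)\rangle|\le\frac54c_0c_k\|M_k\|_F\|M_0\|_F$.

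Put $y=c_0^2$. Since $c_1=\dots=c_K$, the resulting matrix of bounds has norm below $1$ when $Kz(q_1)(1+25y/16)<1$. Lemma 2 and (3) give $Kw(q_1)\le1-z(q_0)=1/(1+y)$. It therefore suffices that

$$w(q_1)/z(q_1)>(1+25y/16)/(1+y).$$

The left side increases with $q_1$ by (3).

* If $y\le1/2$, then $w(q_1)\le1/3$ gives $q_1>0.6$, and the left side exceeds $1.22>19/16$.
* If $y>1/2$, then $w(q_1)\le2/9$ gives $q_1>0.8$, and the left side exceeds $1.5>41/32$.

So Lemma 5 applies to the modified matrix, and (9) holds in regime (B).

**Step 4: completing the square.** Insert (9) into (8), using $\det_+H=\det_+(B-X)/\det S$. The powers of $\det\rho_k$ and $\nu_k$ cancel, as does the radial power of $\tau$ in regime (B). Up to $o(D)$, the remaining exponent is

$$\sum_k\frac{p_k}2\big(c_k^2-1-\log c_k^2\big)-\frac12\Big\|\mathcal T-\sum_ka_k\mathcal E_k\Big\|_F^2 .\tag{10}$$

Since $p_k\le d_k$, the first term is at most $m^2/2-J(m)$. The norm is at least

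$$\tau-\sum_ka_k\langle\mathcal E_0,\mathcal E_k\rangle\ge\tau-\sum_k\chi_k\ge m .$$

This proves the tail bound.

Finally, suppose that $\boldsymbol s=0$ and that $\boldsymbol r$ is fixed and not balanced. On the manifold of full rank, $\langle\mathcal E_0,\mathcal E_k\rangle=\|T_{(k)}\|_{S_1}/(\tau\sqrt{r_k})$. By compactness, this is at most $1-c$ for some $k$. On every other manifold, $a_k\le(1-c)\chi_k$ for some $k$. With $m=m_*$, the exponent (10) is therefore at most $-c'D$ for all $\tau\ge(1-c')\Lambda$, where $c'>0$. $\square$

## Appendix B: Proof of Lemma 4

In regime (B), regard $U_0=\operatorname{vec}\mathcal C$ as another factor, with $n_0=R$ and $r_0=1$. Write $\mathcal W(U)$ for the signal tensor, $U^*$ for the true factors, and $t=\lambda^2$.

For $r_k\times r_k$ matrices of bounded spectral norm, write $A\approx B$ if $\mathbb E\|A-B\|_F^2=o(r_k)$. This is equivalent to $\mathbb E\|A-B\|_{S_1}=o(r_k)$. Define $\xi(M)=\langle\mathcal C,(\otimes_kM_k)\mathcal C\rangle$ in regime (A). In regime (B), define $\xi(M)=\prod_kM_k$ for scalar $M_k$.

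All cores below satisfy $\|C_{(k)}\|=O(r_k^{-1/2})$, and all factors are bounded. Replacing one mode at a time therefore gives the following rule.

> **(∗)** If $V_k^\top V'_k\approx M_k$ for all $k$, with $M_k$ deterministic (and scalar in regime (B)), then $\langle\mathcal W(V),\mathcal W(V')\rangle=\xi(M)+o(1)$ in $L^2$.

Add side observations $Z_k=U_k^*(n_kH_k)^{1/2}+G_k$, where $H_k\succeq0$ and the $G_k$ are independent standard Gaussian matrices. Let $F(t,H)$ be the divergence of $(\mathcal Y,Z)$ from pure noise. Let $\hat{\mathbb E}$ denote posterior expectation, let $U$ be a posterior sample, and put $\hat U=\hat{\mathbb E}U$.

We use the following standard facts about Gaussian channels [18]. The function $F$ is jointly convex, and

$$\partial_tF=\tfrac12\mathbb E\|\hat{\mathbb E}\mathcal W\|_F^2,\qquad\nabla_{H_k}F=\tfrac{n_k}2Q_k,\qquad Q_k=\mathbb E\,\hat U_k^\top\hat U_k .\tag{11}$$

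These derivatives are nondecreasing in $(t,H)$ in the semidefinite order. Also,

$$\partial_h^2F(t,hI)\ge\tfrac12\sum\nolimits_kn_k^2\,\mathbb E\|\operatorname{Cov}(\operatorname{vec}U_k\mid\mathcal Y,Z)\|_F^2 .$$

**Step 1: concentration of overlaps.** We show that for $t=O(D)$ there is $h\to0$ such that, at $H_k=hI$,

$$U_k^\top U_k^*\approx\hat U_k^\top U_k^*\approx\hat U_k^\top U_k\approx\hat U_k^\top\hat U_k\approx Q_k .\tag{12}$$

This adapts the perturbation argument of [3] to growing rank. Note that $U_k^\top U_k\approx I$ holds directly, because $U$ has the prior law.

Let $\mathsf F(H)$ be the log-likelihood ratio, whose mean is $F(t,H)$. Consider $\|H_k\|\le1$. As a function of $(\mathcal G,G_k,\sqrt{n_k}U_k^*)$, $\mathsf F$ is $O(\sqrt D)$-Lipschitz. Hence $\mathbb P(|\mathsf F-F|>\gamma D)\le2e^{-c\gamma^2D}$. As a function of $H_k^{1/2}$ in spectral norm, it has Lipschitz constant $O(D+\sqrt D\|G_k\|_F)$. A net of fixed precision has $e^{O(\sum_kr_k^2)}=e^{o(D)}$ points. Thus $\Xi=\sup_H|\mathsf F-F|$ has mean $o(D)$.

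Choose $\epsilon\to0$ so slowly that $\mathbb E\,\Xi=o(\epsilon D)$ and $r_k/n_k=o(\epsilon)$. The function $f(h)=\partial_hF(t,hI)/D$ is bounded and nondecreasing. By averaging, there is $h\in[\sqrt\epsilon,2\sqrt\epsilon]$ with

$$f'(h)=O(\epsilon^{-1/2}),\qquad f(h+\epsilon)-f(h-\epsilon)=O(\sqrt\epsilon).\tag{13}$$

Fix $k$ and drop it from the notation. The matrix $\Omega=\hat{\mathbb E}(U-\hat U)(U-\hat U)^\top$ is a partial trace of the posterior covariance. By (13),

$$\mathbb E\|\Omega\|_F^2=O\big(rD/(n^2\sqrt\epsilon)\big)=o(r).$$

Given the observations, $U$ and $U^*$ are independent posterior samples. Therefore

$$\mathbb E\|(U-\hat U)^\top(U^*-\hat U)\|_F^2=\mathbb E\|\Omega\|_F^2,\qquad\mathbb E\|\hat U^\top(U-\hat U)\|_F^2=\mathbb E\langle\hat U\hat U^\top,\Omega\rangle=o(r).$$

This proves all but the last relation in (12).

For the last relation, change $H_k$ to $h(I+M)^2$, where $M$ is symmetric and $\|M\|\le\mu=\sqrt\epsilon/6$. Keep the noise fixed. By Jensen's inequality, $\mathsf F$ increases by at least

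$$\big\langle M,\ \sqrt{nh}\,\hat U^\top Z+nh\,U^{*\top}\hat U-nh\,\hat{\mathbb E}U^\top U\big\rangle-O(h\mu^2D).$$

Now $\hat U^\top Z=\sqrt{nh}\,\hat{\mathbb E}U^\top U+\mathbb E[U^{*\top}G\mid\mathcal Y,Z]$, and the last matrix has Frobenius norm $O(r)$ in $L^2$. So the increase is at least $nh\langle M,\hat U^\top\hat U\rangle$, up to an error whose supremum over $M$ has mean $o(\epsilon D)$.

On the other hand, the perturbed $H$ lies between $(h-\epsilon)I$ and $(h+\epsilon)I$. By monotonicity and (13), $Q$ varies by $o(r)$ in Schatten 1-norm over this range. Hence $F$ increases by $nh\langle M,Q\rangle+o(\epsilon D)$, uniformly in $M$.

The two increases differ by at most $2\Xi$. Take $M=\mu\operatorname{sign}(\hat U^\top\hat U-Q)$. Since $h\mu\asymp\epsilon$, we get $\mathbb E\|\hat U^\top\hat U-Q\|_{S_1}=o(r)$. This proves (12).

In regime (B), rotating the columns of $U_k$ and counter-rotating the core preserves the model, so each $Q_k$ is scalar. In both regimes, (∗) now gives

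$$\partial_tF(t,0)\le\partial_tF(t,hI)=\tfrac12\xi(Q)+o(1).\tag{14}$$

**Step 2: upper bound on $F$.** As in [8], we use joint convexity. For bounded $H$, the Gaussian formula gives

$$F(0,H)\le\sum\nolimits_k\tfrac{n_k}2\big(\operatorname{tr}H_k-\log\det(I+H_k)\big)+o(D).$$

The error term accounts for conditioning the prior on an event of probability $1-o(1)$. The tangent inequality at $(t,hI)$, evaluated at $(0,H)$, yields

$$F(t,0)\le\tfrac t2\xi(Q)+\sum\nolimits_k\tfrac{n_k}2\big(\operatorname{tr}H_k(I-Q_k)-\log\det(I+H_k)\big)+o(D).$$

Take $H_k=Q_k(I-Q_k)^{-1}$, with its eigenvalues capped at a large constant $\beta$. An eigenvalue $x$ of $Q_k$ contributes $x+\log(1-x)$ to the bracket, or at most $1-\log(1+\beta)$ if it is capped.

In regime (A), expand $\mathcal C$ in eigenbases of the $Q_k$. Its squared entries define a probability law on tuples of eigenvalues. Because $\mathcal C$ is balanced, this law has uniform marginals. The bound is therefore an average of values of

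$$\phi_t(x)=\frac t2\prod_kx_k+\sum_k\frac{d_k}2\big(x_k+\log(1-x_k)\big),$$

apart from capped tuples, whose contributions are negative for large $\beta$. In regime (B) there is a single tuple. Since $\phi_t(0)=0$, we obtain $F(t,0)\le\sup\phi_t+o(D)$.

A positive maximum of $\phi_t$ is interior, and so satisfies

$$d_kx_k^2/(1-x_k)=t\prod\nolimits_lx_l\quad\text{for all }k.\tag{15}$$

This means that $x_k=q_k(m)$ for some $m$ with $\lambda(m)^2=t$, and then $\phi_t(x)=J(m)$. By Lemma 2, $\sup\phi_t=0$ for $t\le\lambda_*^2$. For $t>\lambda_*^2$, it equals $J(m)$ at the solution $m>m_*$.

**Step 3: lower bound on $F$.** Let $t=\lambda(m)^2$ with $m>m_*$. Let $M$ be a deterministic contraction, scalar in regime (B). Gaussian integration by parts in $U_k^*$ gives

$$n_k\mathbb E\langle U_k^*M,\hat U_k\rangle=t\,\mathbb E\big\langle\mathcal W\big(U^*_{-k},(U_k-\hat U_k)M^\top\big),\mathcal W(U)\big\rangle+o(D).$$

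Here the $k$th true factor has been replaced by $(U_k-\hat U_k)M^\top$. The side observation contributes $O(hD)$. To handle the conditioning, apply the identity to an unconditioned Gaussian $U_k^*$ with the same function $\hat U(\mathcal Y,Z)$. Both integrands are $O(D)$ in $L^2$, so conditioning changes their means by $o(D)$.

Put $\Gamma_k(Q)=r_kC_{(k)}(\otimes_{l\ne k}Q_l)C_{(k)}^\top$ in regime (A), and $\Gamma_k(Q)=\prod_{l\ne k}Q_l$ in regime (B). By (∗) and (12), the identity says that $Q_k\approx(t/d_k)\Gamma_k(Q)(I-Q_k)$. Equivalently,

$$Q_k\approx\mathsf S_k(Q):=I-\big(I+(t/d_k)\Gamma_k(Q)\big)^{-1}.$$

The map $\mathsf S$ preserves the semidefinite order, the relation $\approx$, and scalar tuples. Thus $Q\approx\mathsf S^j(Q)\preceq\mathsf S^j(I)$ for every fixed $j$. The scalar iterates decrease to the largest solution of (15), which is $q(m)$. Consequently

$$\operatorname{tr}(Q_k-q_kI)_+=o(r_k).\tag{16}$$

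By (14) and Lemma 2, $\partial_tF(t,0)\le\frac12\prod_kq_k+o(1)=dJ/dt+o(1)$.

We also have $F(t,0)=\frac t2\mathbb E\|\mathcal W\|_F^2-\mathrm I(U^*;\mathcal Y)$, where $\mathrm I$ is mutual information. The factors are independent, so $\mathrm I(U^*;\mathcal Y)\le\sum_k\mathrm I(U_k^*;\mathcal Y\mid U^*_{-k})$. Given the other factors, the signal lies in a space of dimension at most $d_k$. The Gaussian capacity bound gives

$$F(t,0)\ge\frac t2-\sum_k\frac{d_k}2\log(1+t/d_k)-o(D).$$

As $t/D\to\infty$, we have $1-q_k\sim d_k/t$ and $m^2=t-D+o(D)$. So the explicit part of this bound differs from $J(m)$ by $o(D)$. Integrate the derivative bound downward from $t=CD$, let $D\to\infty$, and then let $C\to\infty$. This gives $F(t,0)\ge J(m)-o(D)$, which matches Step 2.

**Step 4: the fit of the posterior means.** By convexity, $\partial_tF(t,0)=\frac12\prod_kq_k+o(1)$ above the threshold. Then (14) and (16) give, for each $k$,

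$$\prod_lq_l-o(1)\le\xi(Q)\le\frac{\operatorname{tr}Q_k}{r_k}\prod_{l\ne k}q_l+o(1).$$

Together with (16), this forces $Q_k\approx q_kI$.

Let $\mathcal V=\mathcal W(\hat U)$, which has rank at most $\boldsymbol r$, and put $\bar q=\prod_kq_k$. By (∗), both $\|\mathcal V\|_F^2$ and $\langle\mathcal W(U^*),\mathcal V\rangle$ equal $\bar q+o(1)$ in $L^2$. Integration by parts in $\mathcal G$ gives

$$\mathbb E\langle\mathcal G,\mathcal V\rangle=\sqrt t\sum_k\mathbb E\big\langle\mathcal W(\hat U_{-k},U_k-\hat U_k),\mathcal W(U)\big\rangle=\sqrt t\,\bar q\sum_k\frac{1-q_k}{q_k}+o(\sqrt D).$$

Since $t\bar q=m^2$, we get $\mathbb E\langle\mathcal Y,\mathcal V\rangle=\sqrt{\bar q}\,L(m)+o(\sqrt D)$. Finally, $\langle\mathcal Y,\mathcal V\rangle\le\|\mathcal Y\|_{[\boldsymbol r]}\|\mathcal V\|_F$ and $\mathbb E\|\mathcal Y\|_{[\boldsymbol r]}^2=O(D)$. Hence $\mathbb E\|\mathcal Y\|_{[\boldsymbol r]}\ge L(m)-o(\sqrt D)$. $\square$

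The information inequalities used above can be found in [7], and the Kempf–Ness theorem used in Section 2 in [12].
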